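# Unsynchronized Decentralized Q-Learning: Equilibrium Without Timescale Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for decentralized Q-learning in weakly acyclic stochastic games ask each agent to hold its policy fixed until its Q-factors have converged. The holding periods must then grow without bound as the desired error probability shrinks. We show that the unsynchronized algorithm of Yongacoglu, Arslan and Yüksel, run without modification, does not need this. Suppose agents use learning rate $\alpha$, inertia $\lambda$, and holding periods between $T$ and $RT$. If $\kappa=(\alpha R+1/T)\log(1/\lambda)$ is below a constant independent of these four parameters, then the long-run probability of being out of equilibrium is exponentially small in $1/\alpha$. In particular, agents with a fixed, sufficiently high inertia may revise their policies at every stage. The guarantee comes with a finite-time bound and permits history-dependent schedules. The condition is sharp up to constants: in a three-player weakly acyclic game, once $\kappa$ exceeds a second constant, the probability of being *at* equilibrium can be exponentially small.

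## 1. Introduction

An agent that learns alongside other learners collects data from an environment that keeps changing. One remedy in multi-agent reinforcement learning (MARL) is to make policies change much more slowly than value estimates. Decentralized Q-learning [2] does this with *exploration phases*. Each agent keeps one policy for a long stretch of time and reconsiders it only when the stretch ends.

Yongacoglu, Arslan and Yüksel [17] showed that the phases of different agents need not be aligned. Their agents use constant learning rates, inertia, and phase lengths in $[T,RT]$. Their main theorem concerns weakly acyclic games. It states that if the learning rates are small, and $T$ is large *relative to those learning rates*, then the joint policy is an equilibrium with probability at least $1-\epsilon$ at each sufficiently late time. The proof has the Q-factors relearned within a fraction of a phase, which takes order $1/\alpha$ stages at learning rate $\alpha$. It therefore needs $T\to\infty$ as $\epsilon\to0$.

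We ask which schedules this algorithm actually tolerates. For a common learning rate $\alpha$ and inertia $\lambda$, the answer is governed by the number

$$
\kappa=\Big(\alpha R+\frac1T\Big)\log\frac1\lambda .
$$

This number can be small with $T$ and $\lambda$ fixed while $\alpha\to0$. In that regime a dissatisfied agent reacts within a bounded expected time, whereas its Q-factors need an unbounded time to adjust. The usual order of the two timescales is reversed.

**Contributions:** We keep the algorithm of [17] and its assumptions on the game, the tolerances and the experimentation probabilities. We strengthen its main theorem in four ways.

*No timescale separation.* Small $\kappa$ suffices in every weakly acyclic stochastic game (Theorem 4.1 and Corollary 4.2). One fixed phase length serves for all $\epsilon$, and with enough inertia that length can be one.

*Rates and schedules.* We give a bound valid at every time, with a long-run error exponentially small in $1/\alpha$. Phase lengths may depend on the entire history of play, which [17] excludes.

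*Other classes of games.* In teams, Markov potential games and two-player weakly acyclic games, $R$ may be exponentially large in $1/\alpha$. With short phases, the guarantee extends to games in which reaching equilibrium requires simultaneous moves.

*A converse.* Neither term of $\kappa$ can be dropped, and the exponential order of the error cannot be improved (Theorem 4.3).

**Notation:** We write $\|\cdot\|$ for the maximum norm. Time intervals consist of integers. The superscript $-i$ refers to all players except $i$.

### 1.1. Organization

Section 2 sets out the model, and Section 3 reviews earlier work. Section 4 contains the algorithm and our results. The proof of Theorem 4.1 is sketched in Section 5 and given in Section 6. Section 7 proves the converse, and Section 8 concludes.

## 2. Model

A finite stochastic game $\mathcal G$ has players $\mathcal N=\{1,\dots,N\}$, a finite state set $\mathbb X$, and a transition kernel $P$. Player $i$ has a finite action set $\mathbb A^i$, a stage cost $c^i$, and a discount factor $\gamma^i\in[0,1)$.

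At time $t$ the players choose a joint action $\mathbf a_t$, player $i$ pays $c^i(x_t,\mathbf a_t)$, and $x_{t+1}\sim P(\cdot\mid x_t,\mathbf a_t)$. A player sees the state, its own actions and its own realized costs. Its value under a stationary joint policy $\boldsymbol\pi$ is

$$
J^i(\boldsymbol\pi,x)=E^{\boldsymbol\pi}\Big[\sum_{t\ge0}(\gamma^i)^tc^i(x_t,\mathbf a_t)\,\Big|\,x_0=x\Big].
$$

Let $\Pi^i$ be the set of deterministic stationary policies $\mathbb X\to\mathbb A^i$, and let $\boldsymbol\Pi=\times_i\Pi^i$. The best-response set $\mathrm{BR}^i(\boldsymbol\pi^{-i})$ consists of the policies in $\Pi^i$ that minimize $J^i(\cdot,\boldsymbol\pi^{-i},x)$ for every $x$. Player $i$ is *satisfied* at $\boldsymbol\pi\in\boldsymbol\Pi$ if $\pi^i\in\mathrm{BR}^i(\boldsymbol\pi^{-i})$. The equilibrium set $\boldsymbol\Pi^{\rm eq}$ consists of the joint policies at which everyone is satisfied.

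### 2.1. Three Forms of Weak Acyclicity

In a *step* from $\boldsymbol\pi\in\boldsymbol\Pi$, one or more unsatisfied players switch to best responses to $\boldsymbol\pi$, and the rest keep their policies. A step is *single-agent* if exactly one player switches.

**Definition 2.1.** The game $\mathcal G$ is

- *weakly acyclic* if every $\boldsymbol\pi\in\boldsymbol\Pi$ leads to $\boldsymbol\Pi^{\rm eq}$ by finitely many single-agent steps;
- *multi-agent weakly acyclic* if every $\boldsymbol\pi\in\boldsymbol\Pi$ leads to $\boldsymbol\Pi^{\rm eq}$ by finitely many steps;
- *order-free* if there is $r:\boldsymbol\Pi\to\mathbb R$ such that, at every $\boldsymbol\pi$, each unsatisfied player has a single-agent step that strictly lowers $r$.

The first two notions come from [2], and the first is the setting of [17]. The third is in the spirit of the classification by schedulers in [1].

Order-free games are weakly acyclic. Teams are order-free with $r(\boldsymbol\pi)=\sum_xJ^1(\boldsymbol\pi,x)$. So are Markov potential games, with the potential in place of $J^1$. For a two-player weakly acyclic game, take $r=|\boldsymbol\Pi|$ where both players are unsatisfied, and elsewhere let $r$ be the least number of single-agent steps to equilibrium. This works because the player who has just moved is satisfied.

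### 2.2. Q-Functions

Against a stationary, possibly randomized, $\boldsymbol\pi^{-i}$, player $i$ faces a Markov decision problem. Its optimal Q-function is the unique solution of

$$
Q^{*i}_{\boldsymbol\pi^{-i}}(x,a)=E\Big[c^i(x,a,\mathbf a^{-i})+\gamma^i\min_{a'}Q^{*i}_{\boldsymbol\pi^{-i}}(x',a')\Big],\tag{2.1}
$$

where $\mathbf a^{-i}\sim\boldsymbol\pi^{-i}(\cdot\mid x)$ and $x'\sim P(\cdot\mid x,a,\mathbf a^{-i})$. For $Q:\mathbb X\times\mathbb A^i\to\mathbb R$ and $\delta\ge0$, put

$$
\widehat{\mathrm{BR}}{}^i_\delta(Q)=\Big\{\pi^i\in\Pi^i:\ Q(x,\pi^i(x))\le\min_aQ(x,a)+\delta\ \text{ for all }x\Big\}.
$$

Then $\mathrm{BR}^i(\boldsymbol\pi^{-i})=\widehat{\mathrm{BR}}{}^i_0(Q^{*i}_{\boldsymbol\pi^{-i}})$.

## 3. Related Work

### 3.1. Learning in Long Phases

Testing a strategy over a long period before revising it is the basis of regret testing [6, 9] and of the payoff-based dynamics of [11]. Arslan and Yüksel [2] brought this method to weakly acyclic stochastic games with synchronized phases. Gao, Ma, Başar and Birge [8] gave finite-sample bounds for that algorithm. The recent soft SARSA scheme of [12] revises policies gradually at batch boundaries, and its analysis uses concentration within each batch.

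The closest work is [17], which removes synchronization by developing a suggestion from [11]. In all of these analyses, a phase or batch is long enough to produce accurate estimates. Ours allows phases during which the estimates barely move.

### 3.2. Learning Without Phases

Other algorithms update at every stage and have guarantees in zero-sum games [14, 4] or identical-interest games [4]. Q-learners with constant learning rates are also studied in the literature on algorithmic collusion. For example, Meylahn and Schäfer [13] show that best-response transitions occur with positive probability in a two-player cooperation problem. We know of no earlier equilibrium guarantee for decentralized Q-learning in general weakly acyclic stochastic games in which phase lengths and inertia stay fixed as the error probability tends to zero.

### 3.3. Sources of the Techniques

Inertia can hold play still long enough for a fading memory to forget the past. This idea appears in [18, 10, 15], for repeated games in which pure equilibria are absorbing. Here sampling noise can dislodge an equilibrium, so the probability of such a pause must be weighed against the probability of a sampling error. Comparing rare events by their exponential rates is the method of Freidlin and Wentzell [7].

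The final comparison of entry and exit probabilities follows [6, 2, 17]. Our Q-learning estimate uses the noise decomposition of [16] and covering times as in [5]. It replaces the moment bound from [3] that is used in [17].

## 4. The Algorithm and Its Guarantees

The following is the algorithm of [17]. Player $i$ has a learning rate $\alpha^i$, an inertia $\lambda^i$ and an experimentation probability $\rho^i$, all in $(0,1)$, and a tolerance $\delta^i>0$. Its phase lengths $T^i_k$ determine $t^i_0=0$ and $t^i_{k+1}=t^i_k+T^i_k$. We call $t^i_1,t^i_2,\dots$ its *revision times*, and we write $\phi^i_t\in\Pi^i$ for its baseline policy at time $t$.

> **Algorithm 1** (player $i$). Start from any $\phi^i_0$ and $\widehat Q^i_0$. At each $t\ge0$:
>
> 1. If $t$ is a revision time and $\phi^i_{t-1}\notin\widehat{\mathrm{BR}}{}^i_{\delta^i}(\widehat Q^i_t)$, then with probability $1-\lambda^i$ draw $\phi^i_t$ uniformly from that set. In all other cases with $t\geq1$, put $\phi^i_t=\phi^i_{t-1}$.
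> 2. With probability $\rho^i$, *experiment* by drawing $a^i_t$ uniformly from $\mathbb A^i$. Otherwise play $a^i_t=\phi^i_t(x_t)$.
> 3. Observe the cost and $x_{t+1}$. Leave all other entries of $\widehat Q^i_t$ unchanged, and set
>
> $$\widehat Q^i_{t+1}(x_t,a^i_t)=(1-\alpha^i)\widehat Q^i_t(x_t,a^i_t)+\alpha^i\Big[c^i(x_t,\mathbf a_t)+\gamma^i\min_a\widehat Q^i_t(x_{t+1},a)\Big].$$

As in [17], every draw uses fresh independent randomness.

### 4.1. Assumptions

**Assumption 1.** Each state can be reached from each state with positive probability under some finite sequence of joint actions.

Let $\bar\delta$ be the smallest nonzero value of $|Q^{*i}_{\boldsymbol\pi^{-i}}(x,a)-Q^{*i}_{\boldsymbol\pi^{-i}}(x,a')|$ over all $i$, $\boldsymbol\pi\in\boldsymbol\Pi$, $x$, $a$ and $a'$. If there is no nonzero value, every joint policy is an equilibrium, and we exclude this case. Let $\hat{\boldsymbol\pi}$ denote the randomized policy obtained by adding the experimentation of line 2 to $\boldsymbol\pi$.

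**Assumption 2.** Each $\delta^i$ lies in $(0,\bar\delta)$. With $\mu:=\min_i\min\{\delta^i,\bar\delta-\delta^i\}$, we have $\|Q^{*i}_{\boldsymbol\pi^{-i}}-Q^{*i}_{\hat{\boldsymbol\pi}^{-i}}\|<\mu/4$ for all $i$ and $\boldsymbol\pi\in\boldsymbol\Pi$.

Both assumptions are made in [17]. The inequality in Assumption 2 holds whenever the $\rho^i$ are small enough. The next assumption is weaker than its counterpart there.

**Assumption 3.** There are positive integers $T,R$ with $T\le T^i_k\le RT$ for all $i,k$. The length $T^i_k$ is chosen at time $t^i_k$, between lines 1 and 2. It may be drawn by any rule that depends on the trajectory so far: the states and all players' actions, policies, Q-factors and phase lengths.

### 4.2. Theorem Statements

Write $\overline\alpha,\underline\alpha$ for the largest and smallest learning rates, and define $\overline\lambda,\underline\lambda$ likewise. Put $\gamma=\max_i\gamma^i$ and

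$$
M=\max_i\max\Big\{\|\widehat Q^i_0\|,\frac{\|c^i\|}{1-\gamma^i}\Big\},\qquad b=\Big(\frac{(1-\gamma)\mu}{32M}\Big)^2,\qquad n=R+\frac1{\underline\alpha T}.
$$

**Theorem 4.1.** *Let all players use Algorithm 1 under Assumptions 1–3. Suppose one of the following holds.*

- *(a) $\mathcal G$ is weakly acyclic. In this case put $m=n$.*
- *(b) $\mathcal G$ is order-free. In this case put $m=1+1/(\underline\alpha T)$.*
- *(c) $\mathcal G$ is multi-agent weakly acyclic and $\overline\alpha RT\le\mu/(16M)$. In this case put $m=n$.*

*There is $C\ge1$, depending only on $\mathcal G$, $(\rho^i)$, $(\delta^i)$ and $M$, such that for every $t\ge0$,*

$$
\Pr(\boldsymbol\phi_t\notin\boldsymbol\Pi^{\rm eq})\le2\exp\Big(-\frac{pt}{CnT}\Big)+\frac{Cn}{p}\,e^{-b/\overline\alpha},\qquad p:=\frac{(1-\overline\lambda)^C\,\underline\lambda^{Cm}}{C}.\tag{4.1}
$$

For unequal parameters, the index from the introduction becomes

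$$
\kappa:=\overline\alpha\,n\log\frac1{\underline\lambda}=\Big(\overline\alpha R+\frac{\overline\alpha}{\underline\alpha T}\Big)\log\frac1{\underline\lambda}.
$$

**Corollary 4.2.** *In case (a) or (c), let $\kappa_0=b/(2C)$. For every choice of $(\lambda^i)$ there is $\alpha_0>0$, independent of $T$ and $R$, such that $\overline\alpha\le\alpha_0$ and $\kappa\le\kappa_0$ imply*

$$
\limsup_{t\to\infty}\Pr(\boldsymbol\phi_t\notin\boldsymbol\Pi^{\rm eq})\le e^{-b/(3\overline\alpha)}.
$$

The main theorem of [17] is a special case. Given $R$ and $(\lambda^i)$, any $T\ge1/\underline\alpha$ gives $\kappa\le\overline\alpha(R+1)\log(1/\underline\lambda)$, which is below $\kappa_0$ for small $\overline\alpha$.

The following regimes, stated for a common learning rate $\alpha$, lie outside that theorem. In each, the long-run error is exponentially small in $1/\alpha$ as $\alpha\to0$.

- **No phases.** Take $T=R=1$ and any fixed inertias with $\underline\lambda\ge e^{-\kappa_0/2}$.
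- **Any inertia.** Take any fixed $T\ge2\log(1/\underline\lambda)/\kappa_0$ and any $R\le\kappa_0/(2\alpha\log(1/\underline\lambda))$.
- **Order-free games.** With that same $T$, part (b) permits any $R\le e^{b/(4\alpha)}$.

**Theorem 4.3.** *There exist a three-player, one-state, weakly acyclic game, parameters $(\rho^i,\delta^i)$ satisfying Assumption 2, initial Q-factors, and a constant $\kappa_1$ with the following property. Let the players share $\alpha$ and $\lambda$. Let player 1 use phases of length $T$, and let players 2 and 3 use phases of length $RT$. For every $\lambda$ there is $\alpha_1>0$ such that, for all $\alpha\le\alpha_1$, all $T,R$ and all initial policies:*

- *(i) $\limsup_t\Pr(\boldsymbol\phi_t\notin\boldsymbol\Pi^{\rm eq})\ge e^{-1/(1400\alpha)}$;*
- *(ii) if $\kappa\ge\kappa_1$, then $\limsup_t\Pr(\boldsymbol\phi_t\in\boldsymbol\Pi^{\rm eq})\le2e^{-1/(1400\alpha)}$.*

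Thus, for common $\alpha$ and $\lambda$, the condition of Corollary 4.2 is necessary up to the value of the constant. In particular, the learning rate must in general be $O(1/R)$, however large $T$ is. The learning-rate threshold constructed in the proof in [17] depends on $R$, and part (ii) shows that this is unavoidable.

## 5. Proof Overview

Take common parameters, and divide time into blocks of length of order $1/\alpha+RT$. A block contains $O(n)$ revision times.

Once play has rested at an equilibrium for order $1/\alpha$ stages, it can leave only through a large error in some Q-factor. The probability of this is $O(ne^{-b/\alpha})$ per block.

From any other situation, inertia may happen to suppress every revision except those on a chosen path to equilibrium. The resulting pauses give the Q-factors time to adjust. This event has probability at least of order $\lambda^{Cn}=e^{-C\kappa/\alpha}$.

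In [17] the entry probability is bounded below uniformly in $\alpha$. Here we let it vanish exponentially. When $C\kappa<b$, it is still exponentially larger than the exit probability, and that is enough.

## 6. Proof of Theorem 4.1

### 6.1. Further Notation

Let $\mathcal F_t$ be generated by the trajectory up to the moment just before the actions at time $t$ are drawn. It determines $x_t$, $\boldsymbol\phi_t$, each $\widehat Q^i_t$, and the lengths of all phases begun by time $t$.

Every solution of (2.1) has norm at most $M$, and by induction $\|\widehat Q^i_t\|\le M$. Consequently $\mu\le M$ and

$$
\|\widehat Q^i_{t+1}-\widehat Q^i_t\|\le2M\alpha^i.\tag{6.1}
$$

Call a time interval *covering* if every state and joint action pair occurs in it. Whatever the baseline policies are, each joint action has conditional probability at least $\prod_i\rho^i/|\mathbb A^i|$. By Assumption 1, from every state there is a finite path of positive probability through all such pairs. Repeating the attempt gives an integer $H$, depending only on $\mathcal G$ and $(\rho^i)$, such that $[t,t+H)$ is covering with probability at least $1/2$ given $\mathcal F_t$.

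Define

$$
\eta=\frac\mu8,\qquad K=\frac{4\log(4M/\eta)}{1-\gamma},\qquad W^i=H\lceil K/\alpha^i\rceil,\qquad W=\max_iW^i .
$$

For $t\ge W^i$, let

$$
E^i_t=\Big\{\boldsymbol\phi_{t-W^i}=\dots=\boldsymbol\phi_{t-1}\ \text{ and }\ \big\|\widehat Q^i_t-Q^{*i}_{\hat{\boldsymbol\phi}^{-i}_{t-1}}\big\|>\eta\Big\}.
$$

Player $i$ *errs* at $t$ if $t$ is one of its revision times and $E^i_t$ occurs.

In cases (a) and (c), let $L$ bound the lengths of the shortest paths to equilibrium in Definition 2.1. In case (b), let $L$ bound the length of any path along which $r$ strictly decreases. The value $L=|\boldsymbol\Pi|$ always works. Put

$$
\Delta=W+RT,\qquad w=(L+1)\Delta,\qquad \bar n=N\lceil w/T\rceil .
$$

The players together have at most $\bar n$ revision opportunities in any $w$ consecutive stages.

### 6.2. Supporting Results on the Q-Factors

**Lemma 6.1.** *If $\boldsymbol\pi\in\boldsymbol\Pi$ and $\|Q-Q^{*i}_{\hat{\boldsymbol\pi}^{-i}}\|\le2\eta$, then $\widehat{\mathrm{BR}}{}^i_{\delta^i}(Q)=\mathrm{BR}^i(\boldsymbol\pi^{-i})$.*

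*Proof.* By Assumption 2, $\|Q-Q^{*i}_{\boldsymbol\pi^{-i}}\|<\mu/2$. So each gap $Q(x,a)-\min_{a'}Q(x,a')$ differs by less than $\mu$ from the corresponding gap of $Q^{*i}_{\boldsymbol\pi^{-i}}$. The latter is either $0$ or at least $\bar\delta$, and $\mu\le\delta^i\le\bar\delta-\mu$. ∎

The next two lemmas do not use line 1 of Algorithm 1. They remain valid if it is replaced by any rule that chooses $\boldsymbol\phi_t$ from the trajectory so far.

**Lemma 6.2.** *There is $C_0$, depending only on $\mathcal G$, $(\rho^i)$, $(\delta^i)$ and $M$, such that with $\beta:=C_0e^{-b/\overline\alpha}$,*

$$
\Pr(E^i_t\mid\mathcal F_{t-W^i})\le\beta/W^i\qquad\text{for all }i\text{ and }t\ge W^i.
$$

*Proof.* Write $\alpha=\alpha^i$ and $s=t-W^i$, and condition on $\mathcal F_s$. Put $Q^*=Q^{*i}_{\hat{\boldsymbol\phi}^{-i}_s}$ and $z=(1-\gamma)\eta/2$, so that $z^2/(2M^2)=2b$.

*Noise.* For $s\le\tau<t$, define

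$$
\xi_\tau=\mathbf 1\{\boldsymbol\phi_\tau=\boldsymbol\phi_s\}\Big(c^i(x_\tau,\mathbf a_\tau)+\gamma^i\min_aQ^*(x_{\tau+1},a)-Q^*(x_\tau,a^i_\tau)\Big).
$$

Given $\mathcal F_\tau$ and $a^i_\tau$, this variable has mean zero by (2.1), and it lies in an interval of length $2M$. For $y\in\mathbb X\times\mathbb A^i$, let $\alpha_\tau=\alpha\mathbf 1\{(x_\tau,a^i_\tau)=y\}$ and

$$
Z_s(y)=0,\qquad Z_{\tau+1}(y)=(1-\alpha_\tau)Z_\tau(y)+\alpha_\tau\xi_\tau .
$$

With $\vartheta=z/(\alpha M^2)$, Hoeffding's lemma gives

$$
E\big[e^{\vartheta Z_{\tau+1}(y)}\mid\mathcal F_\tau,a^i_\tau\big]\le e^{\vartheta[(1-\alpha_\tau)Z_\tau(y)+\alpha_\tau z/2]}\le e^{\vartheta Z_\tau(y)}+e^{\vartheta z/2}.
$$

Hence $e^{\vartheta Z_\tau(y)}+(t-\tau)e^{\vartheta z/2}$ is a nonnegative supermartingale on $[s,t]$, with initial value at most $(W^i+1)e^{\vartheta z/2}$. The same holds for $-Z$. The maximal inequality and a union bound yield

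$$
\Pr\Big(\max_{s\le\tau\le t}\|Z_\tau\|>z\Big)\le2|\mathbb X||\mathbb A^i|(W^i+1)e^{-2b/\alpha}.\tag{6.2}
$$

*Coverage.* Split $[s,t)$ into $k=\lceil K/\alpha\rceil$ intervals of length $H$. The number of covering intervals stochastically dominates a Binomial$(k,1/2)$ variable. It is therefore at least $k/4$, except with probability at most $e^{-k/8}\le e^{-2b/\alpha}$. Here we used $K>8$ and $2b<1$.

*Contraction.* Suppose that neither exceptional event occurs and that $\boldsymbol\phi$ is constant on $[s,t)$. Put $Y_\tau=\widehat Q^i_\tau-Q^*-Z_\tau$. At time $\tau$ only the visited coordinate $y$ changes, and

$$
|Y_{\tau+1}(y)|\le(1-\alpha)|Y_\tau(y)|+\alpha\gamma(\|Y_\tau\|+z).
$$

Let $z_0=\gamma z/(1-\gamma)$. If $\|Y_\tau\|\le z_0+d$ with $d\ge0$, then the updated coordinate has absolute value at most $z_0+(1-\alpha(1-\gamma))d$. So the bound $z_0+d$ persists, and each covering interval multiplies $d$ by $1-\alpha(1-\gamma)$. Starting from $d=2M$, we obtain

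$$
\|\widehat Q^i_t-Q^*\|\le z+z_0+2Me^{-(1-\gamma)K/4}=\frac\eta2+\frac\eta2 .
$$

Thus $E^i_t$ has probability at most $(2|\mathbb X||\mathbb A^i|(W^i+1)+1)e^{-2b/\alpha}$. Since $W^i\le H(K+1)/\alpha$ and $\alpha^{-2}e^{-b/\alpha}$ is bounded, $W^i$ times this probability is at most $C_0e^{-b/\alpha}\le\beta$. ∎

**Lemma 6.3.** *Let $I\subseteq[s+W,\infty)$ be an interval of at most $w$ stages. Given $\mathcal F_s$, the probability that some player errs in $I$ is at most $\bar n\beta$.*

*Proof.* Fix $i$. If $T<W^i$, summing Lemma 6.2 over all $t\in I$ gives at most $w\beta/W^i\le\lceil w/T\rceil\beta$.

Suppose $T\ge W^i$. A phase ending at $t$ had its length fixed by time $t-T$. So the event that $t$ is a revision time of $i$ belongs to $\mathcal F_{t-W^i}$. By Lemma 6.2, the expected number of errors of $i$ in $I$ is at most $\beta$ times its expected number of revision times in $I$. This is again at most $\lceil w/T\rceil\beta$.

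Summing over $i$ proves the claim. ∎

### 6.3. Leaving and Reaching Equilibrium

Let $B_0=\varnothing$, and for $k\ge1$ let

$$
B_k=\{\boldsymbol\phi_{kw-W}=\dots=\boldsymbol\phi_{kw}\in\boldsymbol\Pi^{\rm eq}\}.
$$

**Lemma 6.4.** *The probability that $B_k$ occurs and some player changes its policy during $(kw,(k+1)w]$ is at most $\bar n\beta$.*

*Proof.* On $B_k$, the first such change follows at least $W$ stages at one equilibrium. By Lemma 6.1, the player making it must err. Apply Lemma 6.3 with $s=0$. ∎

Lemma 6.4 bounds a joint probability. We never condition on $B_k$ to estimate the learning noise, so the information that $B_k$ carries about this noise causes no difficulty.

Put $\zeta=(1-\overline\lambda)/\max_i|\Pi^i|$. Let $h=\bar n$ in cases (a) and (c), and let $h=N(L+1)\lceil W/T\rceil$ in case (b). Define

$$
p_*=\tfrac12\,\zeta^{NL}\underline\lambda^{h}.
$$

**Lemma 6.5.** *If $\bar n\beta\le1/2$, then $\Pr(B_{k+1}\mid\mathcal F_{kw})\ge p_*$ for every $k\ge0$.*

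*Proof.* Put $s=kw$ and condition on $\mathcal F_s$. We introduce a second law $\widetilde\Pr$, under which line 1 is replaced during $(s,s+w]$ by a deterministic script. Actions, transitions, Q-updates and phase lengths follow the original rules. A player keeps its policy unless the script tells it to switch.

*Script for (a) and (c).* Choose a path $\boldsymbol\pi_0=\boldsymbol\phi_s,\dots,\boldsymbol\pi_\ell\in\boldsymbol\Pi^{\rm eq}$ with $\ell\le L$, using single-agent steps in case (a). Let $s_j=s+j\Delta$. Each player who moves in the step $\boldsymbol\pi_j\to\boldsymbol\pi_{j+1}$ does so at its first revision time in $[s_j+W,s_{j+1})$. Such a time exists because this interval has $RT$ stages.

*Script for (b).* Let $s_0=s$. If $\boldsymbol\phi_{s_j}\notin\boldsymbol\Pi^{\rm eq}$, let $s_{j+1}$ be the first time at or after $s_j+W$ that is a revision time of a player unsatisfied at $\boldsymbol\phi_{s_j}$. The lowest-numbered such player then makes a step that lowers $r$. We have $s_{j+1}-s_j<\Delta$, and an equilibrium is reached at some $s_\ell$ with $\ell\le L$.

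Under either script, play is at equilibrium by time $s+L\Delta\le s+w-W$ and stays there. So $B_{k+1}$ holds.

*A good event.* In cases (a) and (b), let $G$ be the event that nobody errs in $[s+W,s+w]$. In case (c), let $G$ be the event that no $E^i_{s_j+W}$ with $i\in\mathcal N$ and $j<\ell$ occurs. By Lemma 6.3, or by Lemma 6.2 and $NL\le\bar n$, we have $\widetilde\Pr(G)\ge1-\bar n\beta\ge1/2$.

Fix a scripted trajectory in $G$. We bound the probability with which line 1 would make each of its revision decisions.

*Switches.* There are at most $NL$ switches. Consider one made by player $i$ as part of a step from $\boldsymbol\pi$. In cases (a) and (b), it follows $W$ stages at $\boldsymbol\pi$, so the Q-factors of $i$ are within $\eta$ of $Q^{*i}_{\hat{\boldsymbol\pi}^{-i}}$. In case (c), they are within $\eta$ at time $s_j+W$. By (6.1) they then move by at most $2M\overline\alpha RT\le\eta$ before the switch.

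In every case Lemma 6.1 applies. The estimated best-response set excludes the old policy and contains the new one, so line 1 makes the switch with probability at least $\zeta$.

*Decisions to keep a policy.* Line 1 makes each of these with probability at least $\underline\lambda$. In cases (a) and (c) there are at most $\bar n=h$ of them. In case (b), at most $h$ of them fall in $\bigcup_{j\le\ell}[s_j,s_j+W)$. Each remaining one is made by a satisfied player who does not err, after $W$ stages without a change. By Lemma 6.1, it has probability one.

*Comparison.* Only finitely many trajectories are possible up to time $s+w$. The probability of each is a product of conditional probabilities, and the factors for actions, transitions and phase lengths agree under the two laws. So every scripted trajectory in $G$ is at least $\zeta^{NL}\underline\lambda^h$ times as likely under $\Pr$ as under $\widetilde\Pr$. Summing over these trajectories gives the result. ∎

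### 6.4. Proof of Theorem 4.1 and Corollary 4.2

Assume first that $\bar n\beta\le1/2$, and let $f_k=\Pr(B_k^c)$. Lemmas 6.4 and 6.5 give

$$
f_{k+1}\le(1-p_*)f_k+\bar n\beta,\qquad\text{so}\qquad f_k\le(1-p_*)^k+\bar n\beta/p_* .
$$

Take $k=\lfloor t/w\rfloor$. Using Lemma 6.4 again, and $p_*\le1/2$,

$$
\Pr(\boldsymbol\phi_t\notin\boldsymbol\Pi^{\rm eq})\le f_k+\bar n\beta\le2e^{-p_*t/w}+\frac{2\bar n\beta}{p_*}.
$$

If $\bar n\beta>1/2$, the last expression exceeds one and is still an upper bound.

Since $W\le H(K+1)/\underline\alpha$, a large enough $C$ with the stated dependence satisfies $w\le CnT$, $2C_0\bar n\le Cn$, $h\le Cm$ and $p_*\ge p$. This proves (4.1).

For the corollary, the first term of (4.1) vanishes as $t\to\infty$. When $m=n$ and $\kappa\le\kappa_0$, the second term equals

$$
\frac{C^2n}{(1-\overline\lambda)^C}\,e^{(C\kappa-b)/\overline\alpha}\le\frac{C^2\kappa_0}{(1-\overline\lambda)^C\log(1/\underline\lambda)}\cdot\frac{e^{-b/(2\overline\alpha)}}{\overline\alpha}.
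$$

This is at most $e^{-b/(3\overline\alpha)}$ for small $\overline\alpha$. ∎

## 7. Proof of Theorem 4.3

### 7.1. The Game and Its Parameters

Let $\theta=10^{-6}$. There is one state, each player has actions $\{0,1\}$, and $\gamma^i=0$. The costs are

$$
c^1=\mathbf 1\{a^1+a^2+a^3\text{ is odd}\},\qquad c^2=\mathbf 1\{a^1=a^2\},\qquad c^3=\begin{cases}2\theta,&a^3=0,\\ \mathbf 1\{a^1=a^2\},&a^3=1.\end{cases}
$$

The equilibria are the profiles with $a^1\ne a^2$ and $a^3=1$. From any profile, one of them is reached by letting player 2 and then player 3 move if unsatisfied. So the game is weakly acyclic.

While $a^3=0$, player 1 wants to match player 2, and a match makes action 1 expensive for player 3. We will show that for large $\kappa$, player 1 restores the match too quickly for player 3 to move.

Here $\bar\delta=2\theta$. Take $\delta^i=\theta$, $\rho^1=\theta/5$ and $\rho^2=\rho^3=\theta^3$. Experimentation changes expected costs by at most $\sum_i\rho^i<\theta/4$, so Assumption 2 holds. Set $\kappa_1=\theta^{-3}$, and start all Q-factors at $2\theta$. They stay in $[0,1]$, and $\widehat Q^3_t(0)=2\theta$ for all $t$.

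We realize inertia by independent coins: at each of its revision times, a player is *active* with probability $1-\lambda$. A player switches exactly when it is active and its current action's Q-factor exceeds the other by more than $\theta$. Write $q_t=\widehat Q^3_t(1)$. Player 3 can leave action 0 only if $q_t<\theta$. If it is active and $q_t>3\theta$, it ends up with action 0. Define

$$
D_t=\{\phi^3_t=0,\ q_t>3\theta\},\qquad u=\Big\lceil\frac{40}{\alpha\theta}\Big\rceil,\qquad v=\Big\lfloor\frac1{8\alpha\theta^3}\Big\rfloor .
$$

Let $S=RT$, and let $\Gamma$ be the least multiple of $S$ with $\Gamma\ge v$. Throughout, $\alpha$ is small in terms of $\lambda$ alone. In particular, $v\ge1/(10\alpha\theta^3)$ and $u\le41/(\alpha\theta)\le410\theta^2v$.

We use the Chernoff bounds for a binomial variable $X$: $\Pr(X\le y/2)\le e^{-y/8}$ if $EX\ge y$, and $\Pr(X\ge2y)\le e^{-y/3}$ if $EX\le y$.

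### 7.2. Entering and Leaving the Trap

In the next two lemmas, $s$ is a multiple of $\Gamma$, and probabilities are conditional on $\mathcal F_s$.

**Lemma 7.1.** *The event $D_{s+\Gamma}$ has probability at least $e^{-1/(1400\alpha)}$.*

*Proof.* Let $d=\lceil4\theta/\alpha\rceil\le5\theta/\alpha\le\Gamma$. Suppose that $(0,0,1)$ is played in each of the $d$ stages before $s+\Gamma$, and that player 3 is active at $s+\Gamma$. Then $q_{s+\Gamma}\ge1-e^{-4\theta}>3\theta$, so $D_{s+\Gamma}$ holds.

This event has probability at least $(1-\lambda)(\theta^7/40)^d$. Since $\log(40/\theta^7)<101$, that is at least $(1-\lambda)e^{-1/(1900\alpha)}$, which suffices for small $\alpha$. ∎

**Lemma 7.2.** *Suppose that $\kappa\ge\kappa_1$ and $D_s$ holds. With probability at least $1-e^{-1/(700\alpha)}$, we have $\phi^3_t=0$ throughout $[s,s+\Gamma]$ and $D_{s+\Gamma}$ holds.*

*Proof.* There are two cases.

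- In the *short case*, $S\le v$. Then $v\le\Gamma\le2v$, and we put $I=[s,s+\Gamma)$.
- In the *long case*, $S>v$. Then $\Gamma=S$, and we let $I$ be the last $\lceil v/2\rceil$ stages of $[s,s+\Gamma)$.

In both cases $|I|\le2v=O(1/\alpha)$. Call an event *negligible* if its probability is $O(\alpha^{-1}e^{-1/(640\alpha)})$, with a constant depending only on $\lambda$. It suffices to prove the conclusion outside a negligible event.

**Step 1: players 2 and 3 rarely switch.** Let $A$ be the event that each of them experiments at most $1/(2\alpha)$ times in $I$. Each count has mean at most $2v\theta^3\le1/(4\alpha)$, so $A^c$ is negligible.

In the long case, neither player has a revision time in $(s,s+\Gamma)$. Consider the short case, on $A$. While $\phi^3=0$, the value $q$ changes only when player 3 experiments. It therefore stays at least $3\theta(1-\alpha)^{1/(2\alpha)}\ge3\theta/2$. So in both cases, $\phi^3=0$ throughout $[s,s+\Gamma)$ on $A$.

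Still in the short case and on $A$, suppose player 2 switches $k$ times in $(s,s+\Gamma)$. Let $g_j$ be the Q-factor of the action abandoned at the $j$th switch, evaluated at that switch. Let $e_j$ count the experiments of player 2 between switches $j$ and $j+1$. In this period the abandoned action is updated only at experiments, and each update lowers its Q-factor by at most $\alpha$. The condition for switching back gives

$$
g_{j+1}>g_j-\alpha e_j+\theta .
$$

Summing yields $(k-1)\theta\le3/2$, and hence $k+1\le2/\theta$.

**Step 2: player 1 learns to match.** Call a time $\tau\ge s+u$ *informative* if, during $[\tau-u,\tau)$,

- player 1 experiments with each of its two actions at least $2/\alpha$ times, and
- players 2 and 3 together experiment at most $1/(4\alpha)$ times.

The respective means are $u\theta/10\ge4/\alpha$ and $2u\theta^3\le1/(8\alpha)$. So a given $\tau$ fails to be informative with probability at most $3e^{-1/(24\alpha)}$. These events depend only on the experimentation draws, and are independent of the inertia coins.

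Suppose $\tau$ is informative and $(\phi^2,\phi^3)=(a,0)$ on $[\tau-u,\tau)$. In all but at most $1/(4\alpha)$ of these stages, action $a$ costs player 1 zero and action $1-a$ costs it one. Each stage has weight at most $\alpha$ in $\widehat Q^1_\tau$, and the values at time $\tau-u$ have weight at most $e^{-2}$. Thus

$$
\widehat Q^1_\tau(a)\le e^{-2}+\tfrac14<0.4,\qquad \widehat Q^1_\tau(1-a)>0.6 .
$$

If player 1 is active at $\tau$, it follows that $\phi^1_\tau=a$.

**Step 3: many stages are matched.** Call $t$ *matched* if $\phi^1_t=\phi^2_t$. We claim that, outside a negligible event, $I$ contains at least $v/2$ matched stages. Let $\tau(t)$ be the last time not after $t$ at which player 1 is active, or $0$ if there is none. Then $\phi^1_t=\phi^1_{\tau(t)}$.

*Short case.* We have

$$
\theta^{-3}\le\kappa=(\alpha S+1)\frac{\log(1/\lambda)}T\le\theta^{-3}\,\frac{\log(1/\lambda)}T,
$$

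so $\log(1/\lambda)\ge T$. A given window of $u$ stages contains no active time of player 1 with probability at most $\lambda^{u/T-1}\le\lambda^{-1}e^{-u}$.

By a union bound, outside a negligible event, every $t\in I$ with $t\ge s+2u$ has $\tau(t)>t-u$ with $\tau(t)$ informative. On $A$, Step 2 shows that such a $t$ is matched unless player 2 switched in $(t-2u,t]$. The number of unmatched stages is therefore at most

$$
2u(k+1)\le4u/\theta\le1640\,\theta v\le v/2 .
$$

Since $|I|\ge v$, the claim follows.

*Long case.* Here $S>1/\alpha$, so $\kappa=(\alpha+1/S)R\log(1/\lambda)\le2\alpha R\log(1/\lambda)$. In particular, $R\log(1/\lambda)\ge4/\alpha$.

Every $t\in I$ satisfies $t\ge s+S/2$, and $u\le S/4$. So $[s+u,t]$ contains at least $R/4-1$ revision times of player 1. Since $\tau(t)$ is determined by the inertia coins,

$$
\Pr\big(\tau(t)<s+u\ \text{ or }\ \tau(t)\text{ is not informative}\big)\le\lambda^{-1}e^{-1/\alpha}+3e^{-1/(24\alpha)} .
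$$

By a union bound over $I$ and Step 2, all of $I$ is matched outside a negligible event.

**Step 4: player 3 is discouraged again.** Call a matched stage of $I$ a *hit* if players 1 and 2 do not experiment and player 3 experiments with action 1. At a hit, $q$ is updated with cost one.

Whether a stage is matched is known before its actions are drawn. So successive matched stages give independent trials, each a hit with probability at least $\theta^3/4$. Consider the first $\lceil v/2\rceil$ trials, padded with independent ones if there are too few. Their expected number of hits is at least $v\theta^3/8\ge1/(80\alpha)$. By the Chernoff bound and Step 3, there are at least $1/(160\alpha)$ hits outside a negligible event.

On $A$, the value $q$ is updated at most $1/(2\alpha)$ times in $I$. Each hit therefore has weight at least $\alpha/2$ in $q_{s+\Gamma}$, and all other contributions are nonnegative. Hence $q_{s+\Gamma}\ge1/320>3\theta$. Player 3 keeps action 0 at time $s+\Gamma$, and $D_{s+\Gamma}$ holds. ∎

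### 7.3. Completing the Proof

Every equilibrium has $a^3=1$, so Lemma 7.1 gives (i).

For (ii), put $\varepsilon=e^{-1/(1400\alpha)}$ and $f_k=\Pr(D^c_{k\Gamma})$. The two lemmas give $f_{k+1}\le(1-\varepsilon)f_k+\varepsilon^2$, so $\limsup_kf_k\le\varepsilon$. For $t\in[k\Gamma,(k+1)\Gamma)$, Lemma 7.2 gives $\Pr(\phi^3_t=1)\le f_k+\varepsilon^2$. Therefore

$$
\limsup_t\Pr(\boldsymbol\phi_t\in\boldsymbol\Pi^{\rm eq})\le\varepsilon+\varepsilon^2\le2\varepsilon .\qquad∎
$$

## 8. Conclusions

Unsynchronized decentralized Q-learning does not need phases long enough for Q-factors to converge. It needs only that long pauses caused by inertia be more likely than large estimation errors. For common learning rates and inertia, the index $\kappa$ determines, up to constants, when equilibrium can be guaranteed across weakly acyclic games.

The constants have not been optimized. The thresholds $\kappa_0$ and $\kappa_1$ are far apart, and $C$ can be exponential in the size of the game. We have also not shown that the ratio $\overline\alpha/\underline\alpha$ in $\kappa$ is needed when learning rates differ.
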